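# A Short Proof of Implicit Acceleration in Overparameterized Linear Models

Claude

*Autonomous unpublished manuscript*

### Abstract

We give a short proof of the theorem of Tarmoun, França, Haeffele and Vidal on the exact solution and convergence rate of gradient flow in two-layer linear models. After completing the square, the underlying Riccati equation depends on its coefficient $A$ only through $A^2$, and every square root of $A^2$ yields a linear identity. The roots $\pm A$ give the closed form solution. The roots $\pm|A|$ give the rate, and also show that the hypothesis on the initialization is necessary. Beyond basic linear algebra and existence and uniqueness for differential equations, we use only that the loss does not increase.

## 1 Introduction

Writing a linear model as a product of two matrices can make it train faster, an effect called *implicit acceleration* (Arora et al., 2018). Tarmoun et al. (2021), hereafter TFHV, quantified this effect for gradient flow. Their main theorem (Proposition 5, which rests on their Propositions 1 and 2) concerns factors whose Gramians differ by $\lambda_0I$. It solves the dynamics in closed form and, for square data, gives the rate $O\big(e^{-t\sqrt{4\sigma_{\min}^2+\lambda_0^2}}\big)$. The initialization need not be small, balanced or spectral.

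Earlier work on the *closed form solution* goes back to Yan et al. (1994) and Fukumizu (1998); see Martin et al. (2026) for a recent account. Extracting the *convergence rate* is harder, because the formula mixes growing and decaying exponentials inside a matrix inverse. TFHV follow Sasagawa (1982) and Callier et al. (1994): they derive a second formula, centered at the stable equilibrium, and control its inverse by matrix monotonicity. Table 1 lists other approaches. The shortest of these, due to Ye & Du (2021), inverts the unknown and so needs a full-rank initialization.

Table 1: Approaches to the convergence rate, in the notation of Sections 2–4.

| | Main steps | Scope |
|---|---|---|
| TFHV | Doubled linear system, second closed form, matrix monotonicity | Full theorem |
| Bishop & Del Moral (2018) | Gramian formula, uniform bound on a time-dependent inverse | Assumes controllability, which fails here |
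| Ye & Du (2021) | Linear equation for $P^{-1}$ | Symmetric, full-rank case |
| Mohammadi et al. (2024) | Schur complement, cascade of three systems | Allows singular data, with weaker rates |
| Dominé et al. (2025) | Block eigendecomposition, rearranged closed form | Width $k=\min(m,n)$ |
| This paper | One difference of squares, descent of the loss | Full theorem and its converse |

Our ingredients are classical. Lemma 1 below is an instance of the formula for the difference of two Riccati solutions (Reid, 1972; Bishop & Del Moral, 2018, eq. (2.6)), which is closely related to the matrix cross-ratio of Levin (1959). Representations with only decaying exponentials go back to Vaughan (1969), and Nguyen & Gajic (2010) solve the equation by centering it at the anti-stabilizing equilibrium. The simplification comes from how these ideas are combined: to obtain the rate, we *do not solve for the trajectory*. We leave it on both sides of an identity and bound one side by the initial loss. The paper is organized as follows.

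1. In Section 2, we obtain the solution and the rate for *symmetric* factorization from a single identity.
2. In Section 3, we introduce *asymmetric* factorization and recover the formula of TFHV for spectral initialization as a by-product.
3. In Section 4, we deduce their main theorem. Its complete proof consists of Lemma 1 and Appendices A, B and D.

## 2 Dynamics of Symmetric Matrix Factorization

Let $A\in\mathbb R^{d\times d}$ be symmetric and invertible. Write $|A|=(A^2)^{1/2}$, let $\mu>0$ be the smallest eigenvalue of $|A|$, and set
$$P_\pm\equiv A\pm|A|.$$
Thus $P_+$ is the projection of $2A$ onto the positive semidefinite (PSD) cone.

**Symmetric model.** Gradient flow for the loss $\frac18\|2A-RR^T\|_F^2$, with $R\in\mathbb R^{d\times k}$ and any width $k$, is
$$\dot R=AR-\tfrac12RR^TR,\qquad R(0)=R_0. \tag{1}$$
Put $P\equiv RR^T$ and $P_0\equiv P(0)$. The loss does not increase along its gradient flow, so
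$$\|P(t)-2A\|_F\le\|P_0-2A\|_F. \tag{2}$$
In particular $\|R\|_F^2=\operatorname{tr}P$ stays bounded, and the solution exists for all $t\ge0$. By (1), $P$ obeys the Riccati equation
$$\dot P=AP+PA-P^2=A^2-(P-A)^2. \tag{3}$$

**Difference of squares.** The right side of (3) can be split using any square root of $A^2$.

**Lemma 1.** *Let $P$ solve (3), put $E\equiv P-A$, and let $G$ solve the linear equation $\dot G=-GE$ with $G(0)=I$. Then every constant matrix $B$ with $B^2=A^2$ satisfies*
$$P(t)-A-B=e^{-tB}\,(P_0-A-B)\,G(t). \tag{4}$$

*Proof.* By (3),
$$\tfrac{d}{dt}(E-B)=B^2-E^2=-B(E-B)-(E-B)E.$$
So both sides of (4) solve the linear equation $\dot D=-BD-DE$, and they agree at $t=0$. ∎

The matrix $G$ is the same for every $B$, so it can be eliminated between any two roots. The pair $\pm A$ gives the solution (proof in Appendix A).

**Proposition 1 (Exact solution).** *For every $R_0$ and every $t\geq0$, the matrix $M(t)\equiv I+\frac12A^{-1}(e^{2tA}-I)P_0$ is invertible, and*
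$$P(t)=e^{tA}P_0\,M(t)^{-1}e^{tA}. \tag{5}$$

The pair $\pm|A|$ gives the rate (proof in Appendix B).

**Proposition 2 (Convergence rate).** *If the matrix*
$$I+\tfrac12|A|^{-1}(P_0-P_+)=\tfrac12|A|^{-1}(P_0-P_-) \tag{6}$$
*is invertible, then for all $t\ge0$,*
$$\|P(t)-P_+\|_F\le \|K\|_2\big(\|P_0-2A\|_F+\|P_+\|_F\big)\,e^{-2\mu t}, \tag{7}$$
*where $K\equiv(P_0-P_+)(P_0-P_-)^{-1}$. If (6) is singular, then $P(t)$ does not converge to $P_+$.*

We make three remarks.

- For symmetric invertible $Y$, TFHV study $\dot U=2(Y-UU^T)U$ and $X=UU^T$. This is (1) with $R=2U$, $A=2Y$ and $P=4X$. Under this substitution, (5) is the formula of their Proposition 1, the invertibility of (6) is the hypothesis of their Proposition 2, and (7) is its rate $O(e^{-4t\sigma_{\min}(Y)})$.
- The proof of (7) does not use (5), and it inverts no time-dependent matrix. This removes the second closed form, the check that its inverse exists for all $t$, and the uniform bound on that inverse.
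- Since $P_0$ and $-P_-$ are PSD, (6) is invertible exactly when $P_0$ is positive definite on $\ker P_-$, the positive eigenspace of $A$. In this form, the necessity of the condition is known from Mohammadi et al. (2024).

## 3 Dynamics of Asymmetric Matrix Factorization with Spectral Initialization

**Asymmetric model.** Let $Y\in\mathbb R^{m\times n}$ with $m\le n$, and let $U\in\mathbb R^{m\times k}$ and $V\in\mathbb R^{n\times k}$. Gradient flow for $\frac12\|Y-UV^T\|_F^2$ is
$$\dot U=(Y-UV^T)V,\qquad \dot V=(Y-UV^T)^TU. \tag{8}$$

**Conservation law.** Equation (8) gives $U^T\dot U=\dot V^TV$. Adding the transpose shows that $\mathcal Q\equiv U^TU-V^TV$ is constant (Arora et al., 2018; Du et al., 2018). Suppose $\mathcal Q=\lambda_0I_k$. Following Fukumizu (1998) and TFHV, set
$$R\equiv\begin{bmatrix}U\\V\end{bmatrix},\qquad \tilde S\equiv\begin{bmatrix}\frac{\lambda_0}2I_m&Y\\Y^T&-\frac{\lambda_0}2I_n\end{bmatrix}. \tag{9}$$
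Then $\frac12R^TR=V^TV+\frac{\lambda_0}2I=U^TU-\frac{\lambda_0}2I$, so the two blocks of $\tilde SR-\frac12RR^TR$ are the right sides of (8). Hence $R$ solves (1) with $A=\tilde S$.

**Spectral initialization.** Let $Y=\Phi\Sigma\Psi^T$ be a singular value decomposition and let $k\ge n$. An initialization is *spectral* if $U_0=\Phi\bar U_0O$ and $V_0=\Psi\bar V_0O$, with $\bar U_0,\bar V_0$ rectangular diagonal and $O$ orthogonal. The flow (8) preserves this form. Thus $UV^T=\sum_{i\le m} u_iv_i\phi_i\psi_i^T$, where each pair of diagonal entries $(u_i,v_i)$ solves (8) with scalar data $\sigma_i\geq 0$. For scalars the condition $\mathcal Q=\lambda_0I$ is automatic, so Section 2 applies to each pair. We drop the index $i$ (proof in Appendix C).

**Proposition 3 (Spectral initialization).** *Let $x=uv$, $\lambda_0=u_0^2-v_0^2$ and $\rho=\sqrt{4\sigma^2+\lambda_0^2}$. Suppose that $\lambda_0\ne0$ or $\sigma(u_0+v_0)\neq0$. Then $\delta\equiv\lambda_0^2+4\sigma x_0+\rho(u_0^2+v_0^2)$ is positive and, with $c=(\sigma-x_0)/\delta$,*
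$$x(t)-\sigma=\frac{-2c\rho^2e^{\rho t}}{e^{2\rho t}+8\sigma c\,e^{\rho t}-4\lambda_0^2c^2}=O(e^{-\rho t}). \tag{10}$$

This is Proposition 3 of TFHV. They leave the hypothesis unstated, but it is needed. If it fails, then either $\rho=0$, or $\sigma>0$ and $u(t)=-v(t)$ for all $t$, in which case $x(t)\le0$ cannot approach $\sigma$.

## 4 Dynamics of Asymmetric Matrix Factorization without Spectral Initialization

TFHV state their main theorem for the equation
$$\dot R=SR-\tfrac12RR^TR+\bar SR\Lambda,\qquad S=\begin{bmatrix}0&Y\\Y^T&0\end{bmatrix},\quad \bar S=\frac12\begin{bmatrix}I_m&0\\0&-I_n\end{bmatrix}, \tag{11}$$
with $\Lambda=\lambda_0I_k$ and an arbitrary initial value. They first rotate $Y$ to its diagonal form $\Sigma$, which is a special case of the statement below. Let $\sigma_{\min}$ be the smallest singular value of $Y$, and let $R_\star R_\star^T$ be the projection of $2\tilde S$ onto the PSD cone. The proof is in Appendix D.

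**Proposition 4 (Main theorem; TFHV, Proposition 5).** *Let $\Lambda=\lambda_0I_k$. Then (11) reduces to $\dot R=\tilde SR-\frac12RR^TR$. If $\tilde S$ is invertible, then for every $R_0$ and all $t\ge0$,*
$$R(t)R(t)^T=e^{t\tilde S}R_0R_0^T\Big(I+\tfrac12\tilde S^{-1}(e^{2t\tilde S}-I)R_0R_0^T\Big)^{-1}e^{t\tilde S}. \tag{12}$$
*If $I+\frac12|\tilde S|^{-1}(R_0R_0^T-R_\star R_\star^T)$ is also invertible, then there is a constant $C$ such that*
$$\|R(t)R(t)^T-R_\star R_\star^T\|_F\le Ce^{-\gamma t},\qquad 
\gamma=\begin{cases}\sqrt{4\sigma_{\min}^2+\lambda_0^2},&m=n,\\ |\lambda_0|,&m<n.\end{cases} \tag{13}$$
*If that matrix is singular, then $RR^T$ does not converge to $R_\star R_\star^T$.*

The upper right block of $R_\star R_\star^T$ is $Y$, so (13) also bounds the reconstruction error $\|UV^T-Y\|_F$. By Section 3, the result applies to the gradient flow (8) whenever $U_0^TU_0-V_0^TV_0=\lambda_0I_k$.

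## 5 Conclusion

The exact solution and the convergence rate of TFHV both follow from identity (4), evaluated at the square roots $\pm A$ and $\pm|A|$ of $A^2$. The argument keeps their hypotheses and exponents, and supplies an explicit constant. It also shows where acceleration comes from: the rate is twice the smallest eigenvalue of $|\tilde S|$, and imbalance adds $\frac14\lambda_0^2I$ to $\tilde S^2$.

## References

- S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. *ICML*, 2018.
- A. N. Bishop, P. Del Moral. An explicit Floquet-type representation of Riccati aperiodic exponential semigroups. arXiv:1805.02127, 2018.
- F. M. Callier, J. Winkin, J. L. Willems. Convergence of the time-invariant Riccati differential equation and LQ-problem: mechanisms of attraction. *Int. J. Control*, 1994.
- C. Dominé, N. Anguita, A. Proca, L. Braun, D. Kunin, P. Mediano, A. Saxe. From lazy to rich: exact learning dynamics in deep linear networks. *ICLR*, 2025.
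- S. S. Du, W. Hu, J. D. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. *NeurIPS*, 2018.
- K. Fukumizu. Effect of batch learning in multilayer neural networks. *ICONIP*, 1998.
- J. J. Levin. On the matrix Riccati equation. *Proc. Amer. Math. Soc.* 10:519–524, 1959.
- S. Martin, F. Bach, G. Biroli. Silent alignment in two-layer linear networks: a high-dimensional perspective. arXiv:2610.29864, 2026.
- H. Mohammadi, M. Tinati, S. Tu, M. Soltanolkotabi, M. R. Jovanović. Stability properties of gradient flow dynamics for the symmetric low-rank matrix factorization problem. arXiv:2411.15972, 2024.
- T. Nguyen, Z. Gajic. Solving the matrix differential Riccati equation: a Lyapunov equation approach. *IEEE Trans. Automat. Control*, 2010.
- W. T. Reid. *Riccati Differential Equations*. Academic Press, 1972.
- T. Sasagawa. On the finite escape phenomena for matrix Riccati equations. *IEEE Trans. Automat. Control*, 1982.
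- S. Tarmoun, G. França, B. D. Haeffele, R. Vidal. Understanding the dynamics of gradient flow in overparameterized linear models. *ICML*, 2021. Proposition numbers refer to the version titled *Implicit Acceleration of Gradient Flow in Overparameterized Linear Models*.
- D. R. Vaughan. A negative exponential solution for the matrix Riccati equation. *IEEE Trans. Automat. Control*, 1969.
- W.-Y. Yan, U. Helmke, J. B. Moore. Global analysis of Oja's flow for neural networks. *IEEE Trans. Neural Networks*, 1994.
- T. Ye, S. S. Du. Global convergence of gradient descent for asymmetric low-rank matrix factorization. arXiv:2106.14289, 2021, Appendix B.

## A Solution of the Riccati Equation

We prove Proposition 1. Taking $B=-A$ and $B=A$ in (4) gives
$$P=e^{tA}P_0G,\qquad P-2A=e^{-tA}(P_0-2A)G.$$
Subtracting, we get $2A=2Ae^{-tA}MG$, that is, $MG=e^{tA}$. Hence $M$ is invertible and $G=M^{-1}e^{tA}$. The first identity is now (5). ∎

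Proposition 1 of TFHV also allows an arbitrary square matrix $P_0$ in (3). The calculation above holds unchanged on the maximal interval of existence $[0,T)$. If $T<\infty$, then $M(T)$ is singular, since otherwise (5) would stay bounded as $t\uparrow T$. So the solution exists and equals (5) for as long as $M$ remains invertible.

## B Convergence Rate in the Symmetric Case

We prove Proposition 2. Taking $B=|A|$ and $B=-|A|$ in (4) gives
$$P-P_+=e^{-t|A|}(P_0-P_+)G,\qquad P-P_-=e^{t|A|}(P_0-P_-)G. \tag{14}$$
If $P_0-P_-$ is invertible, eliminating $G$ yields
$$P-P_+=e^{-t|A|}\,K\,e^{-t|A|}\,(P-P_-). \tag{15}$$
Each exponential has spectral norm $e^{-\mu t}$. By (2), the last factor $P-P_-=(P-2A)+P_+$ has Frobenius norm at most $\|P_0-2A\|_F+\|P_+\|_F$. This proves (7).

If $P_0-P_-$ is singular, then by (14) so is $P(t)-P_-$ for every $t$. It therefore cannot tend to the invertible matrix $P_+-P_-=2|A|$. ∎

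## C Closed Form under Spectral Initialization

We prove Proposition 3, which is not needed for the main theorem. The hypothesis gives $\rho>0$, and $\rho\ge2\sigma$ gives $\delta\ge\lambda_0^2+2\sigma(u_0+v_0)^2>0$. Take $A=\tilde S$ with $m=n=k=1$. Then $|A|=\frac\rho2I$ and
$$E=P-A=\begin{bmatrix}h&x-\sigma\\x-\sigma&h\end{bmatrix},\qquad h=\tfrac12(u^2+v^2).$$
This matrix has constant eigenvectors $(1,\pm1)$, with eigenvalues $\varepsilon_\pm=h\pm(x-\sigma)$. Since $h^2=x^2+\lambda_0^2/4$, we have $\varepsilon_+\varepsilon_-=\rho^2/4+2\sigma(x-\sigma)$. Evaluating at $t=0$ gives
$$\det(P_0-P_-)=(\varepsilon_++\tfrac\rho2)(\varepsilon_-+\tfrac\rho2)=\delta/2\neq0,$$
and shows that the eigenvalues of $K$ are
$$\kappa_\pm=\frac{(\varepsilon_\pm(0)-\frac\rho2)(\varepsilon_\mp(0)+\frac\rho2)}{\delta/2}=-2c(2\sigma\pm\rho).$$
With $w=e^{\rho t}$, identity (15) reads $(w-\kappa_\pm)(\varepsilon_\pm(t)+\frac\rho2)=\rho w$. Therefore
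$$x-\sigma=\frac{\varepsilon_+-\varepsilon_-}2=\frac{\rho w\,(\kappa_+-\kappa_-)}{2(w-\kappa_+)(w-\kappa_-)},$$
and substituting $\kappa_\pm$ gives (10). ∎

## D Convergence Rate in the Asymmetric Case

We prove Proposition 4. Since $S+\lambda_0\bar S=\tilde S$, equation (11) with $\Lambda=\lambda_0I_k$ is (1) with $A=\tilde S$, and $R_\star R_\star^T=P_+$. Propositions 1 and 2 give (12), the bound (13) with exponent $2\mu$, and the converse. To identify $\mu$, square $\tilde S$:
$$\tilde S^2=\frac{\lambda_0^2}4I+\begin{bmatrix}YY^T&0\\0&Y^TY\end{bmatrix}.$$
The smallest eigenvalue of the last matrix is $\sigma_{\min}^2$ if $m=n$, and $0$ if $m<n$. Hence $2\mu=\gamma$. The same display shows that $|\tilde S|$ is block diagonal, so the upper right block of $P_+=\tilde S+|\tilde S|$ is $Y$. ∎
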